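\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Con}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[State constrained control of the thin film equation]{State constrained control of the thin film equation: A short convergence proof by elimination of the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klein and Prohl studied a state constrained control problem for the one-dimensional thin film equation. Their main theorem says that minimizers and Lagrange multipliers of regularized problems converge, along a subsequence, to a solution of the original optimality system. We give a short proof, based on the observation that the set of feasible states does not depend on the regularization. It covers every mobility exponent $\beta>1$ and every initial height in $H^2$ which satisfies the Neumann condition and lies strictly above the prescribed lower bound. It also shows that the limit is a global minimizer, and that controls and adjoint states converge strongly. Under the same assumptions, minimizers of the penalized problems converge along a subsequence when the penalty and regularization parameters tend to zero together.
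\end{abstract}

\maketitle

\section{Introduction}

Fix an interval $\Omega=(a,b)$, a time $0<T<\infty$, constants $\lambda,\alpha,C_0>0$, and a target $\tilde y\in L^2(\Omega_T)$, where $\Omega_t:=(0,t)\times\Omega$. We assume throughout that
\begin{equation}\label{eq:ass}
\beta>1,\qquad y_0\in H^2(\Omega),\qquad y_0'(a)=y_0'(b)=0,\qquad \min_{\overline\Omega}y_0>C_0 .
\end{equation}
For $\ve\ge0$, the height $y$ of a film and the control $u$ are related by
\begin{equation}\label{eq:state}
y_t=-\big([\lambda|y|^\beta+\ve]y_{xxx}\big)_x+u_x,\qquad y(0,\cdot)=y_0,\qquad y_x=y_{xxx}=0\ \text{ in } a,b .
\end{equation}
The case $\ve=0$ is the thin film equation, and $\ve>0$ is its uniformly parabolic regularization. States are sought in $X:=L^2(H^4)\cap H^1(L^2)$.

\begin{prob}\label{prob:main}
Given $\ve\ge0$, minimize
\[
J(y,u):=\frac12\int_0^T\!\!\int_\Omega|y-\tilde y|^2\dd x\dd t+\frac\alpha2\int_0^T\!\!\int_\Omega|u_x|^2\dd x\dd t
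\]
among all $(y,u)\in X\times L^2(H^1_0)$ which satisfy \eqref{eq:state} and $y\ge C_0$ in $\Omega_T$.
\end{prob}

This problem is due to Klein and Prohl \cite{KP}; see also the thesis \cite{Klein}. The state constraint keeps the equation away from its degeneracy, a device used for other singular equations in \cite{CK}. The main theorem of their paper, \cite[Theorem 4.4]{KP}, concerns the limit $\ve\to0$. It asserts that solutions of Problem~\ref{prob:main} and their Lagrange multipliers converge weakly, along a subsequence, to a solution of the optimality system for $\ve=0$. It is complemented by \cite[Theorem 5.3]{KP}, on a penalty approximation for fixed $\ve>0$.

The proof in \cite{KP}, which is the only one we know, treats the state as a function of the control. To bound the optimal controls, it needs one control which is feasible for all small $\ve$, and it takes $u=0$. Feasibility of this control rests on the theory of the degenerate equation going back to Bernis and Friedman \cite{BF}: existence, H\"older estimates in space and time, positivity by an entropy argument, and convergence of the regularized solutions. This requires $\beta\ge4$ and a choice of $C_0$ for which, in particular, $y_0\ge2C_0$; see \cite[Lemma 2.7]{KP}. The multipliers are obtained from an abstract theorem in \cite{AR}, after solving the linearized equation.

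We treat the control as a function of the state. Every $y\in X$ with the right initial values, boundary values and mass solves \eqref{eq:state} for exactly one $u$, which is found by an integration in $x$. Hence the feasible states form a convex set which is \emph{the same for all $\ve\ge0$}. Neither \eqref{eq:state} nor its linearization ever has to be solved, and none of the theory just listed is needed. The argument is arranged as follows.
\begin{itemize}
\item In section~\ref{sec:state} we eliminate the control, write down a strictly feasible state $\hat y$, and prove an a priori estimate.
\item In section~\ref{sec:fixed} we obtain minimizers and multipliers for each $\ve\ge0$. The adjoint state is $\alpha u_x$ plus a function of time.
\item In section~\ref{sec:limit} we prove the main theorem (Theorem~\ref{thm:main}) under assumption \eqref{eq:ass}. The multipliers are controlled by testing the adjoint equation with $y-\hat y$ and with functions of time. In addition to the assertion of \cite{KP}, we find that the limit is a global minimizer and that controls and adjoint states converge strongly.
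\item In section~\ref{sec:penalty} we recover the penalty theorem. The proof allows both parameters to tend to zero simultaneously, which was left open in \cite{KP}.
\end{itemize}

The individual tools are known. Eliminating a distributed control is an established technique for linear state constrained problems; see \cite{LGY} and the account in \cite{GT}. Bounding multipliers by means of a Slater point is standard; see e.g.\ \cite[Section 4.2]{NW}. The two test functions in Lemma~\ref{lem:apriori} are those of \cite{BF} and \cite[Lemmas 2.3 and 2.5]{KP}. Maximum norm bounds for the constraint violation in penalty methods, as in section~\ref{sec:penalty}, are studied in \cite{HSW}. Our contribution is the way in which these tools combine for Problem~\ref{prob:main}. No result of \cite{KP} or \cite{BF} is used.

Our notation is as follows. We abbreviate $L^2(0,T;H^k(\Omega))$ by $L^2(H^k)$, and so on. By $\|\cdot\|$ and $(\cdot,\cdot)$ we mean the norm and scalar product of $L^2(\Omega_T)$, or of $L^2(\Omega)$ if a time is specified. We write $\|\cdot\|_\infty$ for the maximum norm and $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with the Hilbert space $X$. The spatial mean of $f$ is $\bar f(t):=\frac1{b-a}\int_\Omega f(t,x)\dd x$. Functions of $t$ are also regarded as functions on $\Omega_T$. Constants $C$ may depend on the data, but never on the index of a sequence.

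\section{The state equation with regularized mobility}\label{sec:state}

We use two standard embeddings. The space $X$ is continuously embedded in $\Con([0,T];H^2)$ \cite[Chapter 1, Theorems 3.1 and 9.6]{LM}, and hence compactly in $\Con([0,T];\Con^1(\overline\Omega))$ \cite[Corollary 4]{Simon}. In particular,
\begin{equation}\label{eq:emb}
y_n\wto y\ \text{ in }X\quad\Longrightarrow\quad y_n\to y\ \text{ and }\ y_{n,x}\to y_x\ \text{ uniformly in }\overline{\Omega_T}.
\end{equation}
The second embedding also shows that the condition on $y_0'$ in \eqref{eq:ass} is necessary for \eqref{eq:state} to have any solution in $X$.

\subsection{Elimination of the control}

The mobility $m_\ve(s):=\lambda|s|^\beta+\ve$ is continuously differentiable, and smooth for $s>0$. Its derivative $m'$ does not depend on $\ve$. For $y\in X$ we set
\begin{equation}\label{eq:A}
A_\ve(y):=y_t+\big(m_\ve(y)y_{xxx}\big)_x=y_t+m_\ve(y)y_{xxxx}+m'(y)y_xy_{xxx}\in L^2(\Omega_T).
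\end{equation}
Let $X_N$ be the closed subspace of all $y\in X$ with $y_x=y_{xxx}=0$ in $a,b$ for almost every $t$, and let
\begin{align*}
X_0&:=\{\varphi\in X_N:\ \varphi(0)=0\}, & M&:=\{y\in X_N:\ y(0)=y_0,\ \bar y\text{ is constant}\},\\
P&:=\{w\in X:\ w\ge C_0\}, & K&:=M\cap P .
\end{align*}
The set $M$ is closed and affine, and $P$ is closed and convex. None of these sets depends on $\ve$.

\begin{lemma}\label{lem:elim}
\leavevmode
\begin{enumerate}
\item Let $\ve\ge0$. A pair $(y,u)\in X\times L^2(H^1_0)$ satisfies \eqref{eq:state} if and only if $y\in M$ and $u(t,x)=\int_a^xA_\ve(y)(t,\xi)\dd\xi$. For each $y\in M$ this formula defines an element of $L^2(H^1_0)$.
\item There exist $\hat y\in M$ and $\delta>0$ with $\hat y\ge C_0+\delta$ in $\overline{\Omega_T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The equation reads $u_x=A_\ve(y)$. For $y\in X_N$ the flux $m_\ve(y)y_{xxx}$ vanishes in $a,b$, so $A_\ve(y)$ has spatial mean $\bar y_t$. Thus the primitive of $A_\ve(y)$ which vanishes in $a$ also vanishes in $b$ exactly when $\bar y$ is constant.

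(2) Let $\{e_k\}_{k\ge0}$ be the orthonormal cosine basis of $L^2(\Omega)$, with $-e_k''=\omega_ke_k$, and write $y_0=\sum a_ke_k$. By \eqref{eq:ass}, $\sum\omega_k^2a_k^2=\|y_0''\|^2<\infty$. Hence $v:=\sum a_k\exp(-\omega_k^2t)e_k$ converges in $X$, with $\|v_t\|^2=\|v_{xxxx}\|^2\le\frac12\|y_0''\|^2$, and $v\in M$. Since $v$ is continuous and $\min y_0>C_0$, there is $\theta\in(0,1]$ such that $v>C_0$ on $[0,\theta T]\times\overline\Omega$. Take $\hat y(t,x):=v(\theta t,x)$.
\end{proof}

We call the function $u$ in (1) \emph{the control of $y$}. Problem~\ref{prob:main} is therefore equivalent to minimizing
\[
F_\ve(y):=\frac12\|y-\tilde y\|^2+\frac\alpha2\|A_\ve(y)\|^2
\]
over the nonempty convex set $K$. Since $A_\ve(w)=A_0(w)+\ve w_{xxxx}$,
\begin{equation}\label{eq:cont}
\ve\mapsto F_\ve(w)\ \text{ is continuous for each fixed } w\in X .
\end{equation}

\subsection{A priori estimate and weak continuity}

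In sections~\ref{sec:fixed} and~\ref{sec:limit} the next lemma is needed only for $\tau=T$.

\begin{lemma}\label{lem:apriori}
Let $\kappa,R>0$, $0\le\ve\le R$ and $0<\tau\le T$. Let $y\in M$ satisfy $\|A_\ve(y)\|\le R$, and $m_\ve(y)\ge\kappa$ in $\Omega_\tau$. Then
\[
\max_{0\le t\le\tau}\|y(t)\|_{H^1}+\|y_t\|_{L^2(\Omega_\tau)}+\|y\|_{L^2(0,\tau;H^4)}\le C,
\]
where $C$ depends only on $\kappa$, $R$ and the data.
\end{lemma}

\begin{proof}
In this proof, space-time norms refer to $\Omega_\tau$. For $j=1,2$ we have
\[
(-1)^j\int_0^t\big(y_t(s),\partial_x^{2j}y(s)\big)\dd s=\tfrac12\|\partial_x^jy(t)\|^2-\tfrac12\|\partial_x^jy(0)\|^2 .
\]
Indeed, this holds for the partial sums of the cosine series of $y$, and these converge in $X$ because $y\in X_N$. Let $u$ be the control of $y$, so that $\|u_x\|\le R$ and $\|u\|\le(b-a)R$.

{\em Step 1:} Testing \eqref{eq:state} with $-y_{xx}$ and using $uy_{xxx}\le\frac\kappa2y_{xxx}^2+\frac1{2\kappa}u^2$ gives
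\[
\|y_x(t)\|^2+\kappa\int_0^t\|y_{xxx}(s)\|^2\dd s\le\|y_0'\|^2+\kappa^{-1}\|u\|^2\le C\qquad(0\le t\le\tau).
\]
As $\bar y$ is fixed, $\|y(t)\|_{H^1}\le C$. Thus $y$, $m_\ve(y)$ and $m'(y)$ are bounded by $C$ in $\Omega_\tau$.

{\em Step 2:} Put $r:=m'(y)y_xy_{xxx}$. Since $y_{xxx}(t,a)=0$, we have $\|y_{xxx}(t)\|_\infty^2\le2\|y_{xxx}(t)\|\|y_{xxxx}(t)\|$. By Step 1,
\[
\|r\|^2\le C\int_0^\tau\|y_x(t)\|^2\|y_{xxx}(t)\|_\infty^2\dd t\le C\|y_{xxx}\|\|y_{xxxx}\|\le C\|y_{xxxx}\| .
\]
Testing $y_t+m_\ve(y)y_{xxxx}=u_x-r$ with $y_{xxxx}$ now gives
\[
\kappa\|y_{xxxx}\|^2\le\tfrac12\|y_0''\|^2+(R+\|r\|)\|y_{xxxx}\|\le C\big(1+\|y_{xxxx}\|^{3/2}\big).
\]
Hence $\|y_{xxxx}\|\le C$, and the equation bounds $\|y_t\|$.
\end{proof}

For $y\in P$ and $\varphi\in X$, the function $y+s\varphi$ stays above $C_0/2$ for small $|s|$. The coefficients in \eqref{eq:A} are then differentiable in $s$ with respect to the maximum norm. So $s\mapsto A_\ve(y+s\varphi)\in L^2(\Omega_T)$ is differentiable at $s=0$, with derivative
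\begin{equation}\label{eq:L}
\begin{aligned}
L_\ve(y)\varphi:={}&\varphi_t+\big(m'(y)y_{xxx}\varphi+m_\ve(y)\varphi_{xxx}\big)_x\\
={}&\varphi_t+m_\ve(y)\varphi_{xxxx}+m'(y)y_x\varphi_{xxx}+m'(y)\varphi\,y_{xxxx}+\big(m''(y)y_x\varphi+m'(y)\varphi_x\big)y_{xxx}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:weak}
Let $\ve_n\to\ve$ in $[0,\infty)$ and $y_n\wto y$ in $X$. Then $A_{\ve_n}(y_n)\wto A_\ve(y)$ in $L^2(\Omega_T)$. If all $y_n$ belong to $P$, then for every $\varphi\in X$
\[
\|L_{\ve_n}(y_n)\varphi\|\le C\|\varphi\|_X\qquad\text{and}\qquad L_{\ve_n}(y_n)\varphi\wto L_\ve(y)\varphi\ \text{ in }L^2(\Omega_T).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:emb}, each term in the expanded forms of \eqref{eq:A} and \eqref{eq:L} is the product of a uniformly convergent factor and a factor which converges weakly in $L^2(\Omega_T)$. The bound is read off from \eqref{eq:L}, using $\|\varphi\|_\infty+\|\varphi_x\|_\infty\le C\|\varphi\|_X$.
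\end{proof}

\section{Analysis of the optimization problem for fixed regularization}\label{sec:fixed}

One compactness lemma gives the existence of minimizers and, later, their convergence.

\begin{lemma}\label{lem:comp}
Let $\ve_n\to\ve$ in $[0,\infty)$ and $\kappa>0$. Suppose that $y_n\in M$ satisfy $m_{\ve_n}(y_n)\ge\kappa$ in $\Omega_T$, $\|(C_0-y_n)^+\|\to0$, and
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}F_{\ve_n}(y_n)\le\inf_KF_\ve .
\end{equation}
Let $u_n$ be the control of $y_n$ for the parameter $\ve_n$. Then, along a subsequence, $y_n\wto y$ in $X$ and $u_n\to u$ in $L^2(H^1_0)$, where $(y,u)$ solves Problem~\ref{prob:main} with parameter $\ve$.
\end{lemma}

\begin{proof}
Since $K\neq\emptyset$, \eqref{eq:limsup} bounds $u_{n,x}=A_{\ve_n}(y_n)$ in $L^2(\Omega_T)$. By Lemma~\ref{lem:apriori}, a subsequence satisfies $y_n\wto y\in M$. The convergence is uniform, so $y\in K$. Let $u$ be the control of $y$ for the parameter $\ve$. Lemma~\ref{lem:weak} gives $u_{n,x}\wto u_x$, whence
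\[
\inf_KF_\ve\le F_\ve(y)\le\liminf_{n\to\infty}F_{\ve_n}(y_n)\le\limsup_{n\to\infty}F_{\ve_n}(y_n)\le\inf_KF_\ve .
\]
So $y$ is a minimizer and $F_{\ve_n}(y_n)\to F_\ve(y)$. It follows that $\|u_{n,x}\|\to\|u_x\|$, and therefore $u_{n,x}\to u_x$ strongly.
\end{proof}

The optimality system for a feasible pair $(y,u)$ and multipliers $(z,\mu)\in L^2(L^2)\times X^*$ is
\begin{subequations}\label{eq:opt}
\begin{align}
&(y,u)\text{ satisfies \eqref{eq:state}},\qquad y\ge C_0,\label{eq:opt_a}\\
&\langle\mu,w-y\rangle\le0\qquad\forall\,w\in P,\label{eq:opt_b}\\
&(y-\tilde y,\varphi)+\big(z,L_\ve(y)\varphi\big)+\langle\mu,\varphi\rangle=0\qquad\forall\,\varphi\in X_0,\label{eq:opt_c}\\
&-\alpha u_{xx}+z_x=0\qquad\text{in the sense of distributions}.\label{eq:opt_d}
\end{align}
\end{subequations}
This is \cite[(4.1)]{KP} for $\ve>0$ and \cite[(3.8)]{KP} for $\ve=0$. A function $z\in L^2(L^2)$ has no traces, and the conditions $z(T)=0$ and $z_x=z_{xxx}=0$ in $a,b$ are meant in the usual transposed sense. They are the natural conditions contained in \eqref{eq:opt_c}, where $\varphi(T)$ and the boundary values of $\varphi$ and $\varphi_{xx}$ are free.

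Equation \eqref{eq:opt_d} says that $z=\alpha u_x+c$ for some $c\in L^2(0,T)$. For $y\in K$ and $\varphi\in X_0$, the first line of \eqref{eq:L} shows that $L_\ve(y)\varphi$ and $\varphi_t$ have the same spatial mean. Hence, given \eqref{eq:opt_a}, the pair \eqref{eq:opt_c}--\eqref{eq:opt_d} is equivalent to
\begin{equation}\label{eq:red}
z=\alpha u_x+c,\qquad F_\ve'(y)\varphi+(c,\varphi_t)+\langle\mu,\varphi\rangle=0\quad\forall\,\varphi\in X_0,
\end{equation}
where
\[
F_\ve'(y)\varphi=(y-\tilde y,\varphi)+\alpha\big(u_x,L_\ve(y)\varphi\big)
\]
is the directional derivative of $F_\ve$.

The proof of the main theorem does not use the following result, which shows that the objects in it exist.

\begin{thm}\label{thm:exist}
Assume \eqref{eq:ass} and let $\ve\ge0$. Then Problem~\ref{prob:main} is solvable, and every solution $(y,u)$ admits multipliers $(z,\mu)\in L^2(L^2)\times X^*$ which satisfy \eqref{eq:opt}.
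\end{thm}

\begin{proof}
For solvability, apply Lemma~\ref{lem:comp} to a minimizing sequence in $K$, with $\ve_n=\ve$ and $\kappa=\lambda C_0^\beta$.

Let $(y,u)$ be a solution. As $K$ is convex, $F_\ve'(y)(w-y)\ge0$ for all $w\in K$; that is, $-F_\ve'(y)$ lies in the normal cone of $M\cap P$ at $y$. If one of two closed convex sets meets the interior of the other, the normal cone of their intersection is the sum of their normal cones (\cite[Chapter I, Proposition 5.6]{ET}, for indicator functions). This applies because $\hat y\in M\cap\operatorname{int}P$. Hence $F_\ve'(y)+\nu+\mu=0$, where $\mu\in X^*$ satisfies \eqref{eq:opt_b} and $\nu\in X^*$ vanishes on $M-y=\{\varphi\in X_0:\bar\varphi=0\}$.

By the Riesz theorem in $\{g\in H^1(0,T):g(0)=0\}$, there is $c\in L^2(0,T)$ with $\langle\nu,g\rangle=(c,g_t)$ for all such $g$. For $\varphi\in X_0$ we get $\langle\nu,\varphi\rangle=\langle\nu,\bar\varphi\rangle=(c,\varphi_t)$. This is \eqref{eq:red} with $z:=\alpha u_x+c$.
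\end{proof}

\section{Optimization with vanishing regularization}\label{sec:limit}

The following theorem contains \cite[Theorem 4.4]{KP}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass} and let $0<\ve_n\to0$. Let $(y_n,u_n)$ solve Problem~\ref{prob:main} with parameter $\ve_n$, and let $(z_n,\mu_n)\in L^2(L^2)\times X^*$ be any multipliers satisfying \eqref{eq:opt} for this solution. Then, along a subsequence,
\begin{align*}
y_n&\wto y^*\ \text{ weakly in }X, & u_n&\to u^*\ \text{ strongly in }L^2(H^1_0),\\
\mu_n&\wto\mu^*\ \text{ weakly in }X^*, & z_n&\to z^*\ \text{ strongly in }L^2(L^2).
\end{align*}
The limit $(y^*,u^*,z^*,\mu^*)$ satisfies \eqref{eq:opt} with $\ve=0$, and $(y^*,u^*)$ solves Problem~\ref{prob:main} with $\ve=0$.
\end{thm}

\begin{proof}
Write $L_n:=L_{\ve_n}(y_n)$, $\ell_n:=F_{\ve_n}'(y_n)$ and $z_n=\alpha u_{n,x}+c_n$ as in \eqref{eq:red}.

{\em Step 1: States and controls.} Every $w\in K$ is a competitor for every $n$, so $F_{\ve_n}(y_n)\le F_{\ve_n}(w)\to F_0(w)$ by \eqref{eq:cont}. Thus Lemma~\ref{lem:comp} applies with $\kappa=\lambda C_0^\beta$. It yields a subsequence along which $(y_n,u_n)$ converges as claimed to a solution $(y^*,u^*)$ of the problem with $\ve=0$. By Lemma~\ref{lem:weak}, $\ell_n$ is bounded in $X^*$.

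{\em Step 2: The multiplier $\mu_n$.} Let $\psi\in X$ with $\|\psi\|_\infty\le1$. Then $\hat y+\delta\psi\in P$. Moreover, $y_n-\hat y$ belongs to $X_0$ and has zero spatial mean, so the term with $c_n$ drops out when we use it in \eqref{eq:red}. By \eqref{eq:opt_b} and \eqref{eq:red},
\[
\delta\langle\mu_n,\psi\rangle\le\langle\mu_n,y_n-\hat y\rangle=-\ell_n(y_n-\hat y)\le C .
\]
Consequently
\begin{equation}\label{eq:mu}
|\langle\mu_n,\psi\rangle|\le C\|\psi\|_\infty\qquad\forall\,\psi\in X,
\end{equation}
and a subsequence satisfies $\mu_n\wto\mu^*$ in $X^*$.

{\em Step 3: The adjoint state $z_n$.} For $h\in L^2(0,T)$ put $g(t):=\int_0^th(s)\dd s$, so that $g\in X_0$. We have $L_ng=h+g\,L_n1$ by \eqref{eq:L}, and $(u_{n,x},h)=0$ because $u_n$ vanishes in $a,b$. Hence \eqref{eq:red}, Lemma~\ref{lem:weak} and \eqref{eq:mu} give
\begin{equation}\label{eq:c}
|(c_n,h)|=\big|(y_n-\tilde y,g)+\alpha(u_{n,x},g\,L_n1)+\langle\mu_n,g\rangle\big|\le C\|g\|_\infty .
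\end{equation}
The choice $h=c_n$ shows $\|c_n\|\le C$, so a subsequence satisfies $c_n\wto c^*$ in $L^2(0,T)$. Now choose $h=c_n-c^*$. The primitives of these functions tend to zero uniformly, since $h\mapsto g$ is compact from $L^2(0,T)$ to $\Con([0,T])$. By \eqref{eq:c}, $(c_n,c_n-c^*)\to0$, and so $c_n\to c^*$ strongly. Together with Step 1, this gives $z_n\to z^*:=\alpha u^*_x+c^*$ strongly in $L^2(L^2)$.

{\em Step 4: The limit system.} Conditions \eqref{eq:opt_a} and \eqref{eq:opt_d} hold by Step 1 and the definition of $z^*$. In \eqref{eq:opt_c} we may pass to the limit because $z_n$ converges strongly, while $L_n\varphi\wto L_0(y^*)\varphi$ by Lemma~\ref{lem:weak}. Finally, for $w\in P$, \eqref{eq:opt_b} and \eqref{eq:mu} give
\[
\langle\mu_n,w-y^*\rangle\le\langle\mu_n,y_n-y^*\rangle\le C\|y_n-y^*\|_\infty\to0,
\]
which is \eqref{eq:opt_b} for the limit.
\end{proof}

\begin{rem}
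Two conventions should be noted when comparing with \cite{KP}. First, the functional in \cite[Problem 4.1]{KP} is printed with $|u|^2$. This is a misprint for $|u_x|^2$, which is what the optimality system and the proof there use. Second, the initial and boundary conditions are suppressed in the operator formulation of \cite{KP}, and the test space is called $X$; we have made them explicit through $X_0$. Nothing depends on this choice. Step 4 applies to every $\varphi\in X$, so if \eqref{eq:opt_c} is imposed on the sequence for a larger class of test functions, the limit satisfies it for the same class.
\end{rem}

\begin{rem}
Steps 2--4 also settle two points which are not spelled out in \cite{KP}. A bound for $z_{n,x}$ in $L^2(H^{-1})$ does not control the spatial mean $c_n$ of $z_n$. Also, weak convergence alone does not identify the limits of $(z_n,m'(y_n)\varphi\,y_{n,xxxx})$ and $\langle\mu_n,y_n\rangle$.
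\end{rem}

\begin{rem}
The strict inequality in \eqref{eq:ass} cannot simply be dropped. For $y_0=\tilde y\equiv C_0$, the pair $(C_0,0)$ is optimal for every $\ve$. The multipliers $z_n=0$ and $\langle\mu_n,\psi\rangle:=-n\,\psi(0,a)$ satisfy \eqref{eq:opt}, but have no weakly convergent subsequence.
\end{rem}

\section{Penalization of the state constraint}\label{sec:penalty}

We finally replace the state constraint by a penalty term, as in \cite[Problem 5.1]{KP}.

\begin{prob}\label{prob:pen}
Given $\ve,\gamma>0$, minimize $J(y,u)+\frac1{2\gamma}\|(C_0-y)^+\|^2$ among all $(y,u)\in X\times L^2(H^1_0)$ which satisfy \eqref{eq:state}.
\end{prob}

By Lemma~\ref{lem:elim}, this is a minimization over $M$. It has a solution: a minimizing sequence is bounded in $X$ by Lemma~\ref{lem:apriori} with $\kappa=\ve$, and the functional is weakly sequentially lower semicontinuous by Lemma~\ref{lem:weak} and \eqref{eq:emb}.

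For constant $\ve_n$, the next theorem contains \cite[Theorem 5.3]{KP}. For $\ve=0$ it gives the simultaneous limit, with no relation between the two parameters.

\begin{thm}\label{thm:pen}
Assume \eqref{eq:ass}. Let $\ve_n,\gamma_n>0$ with $\gamma_n\to0$ and $\ve_n\to\ve\in[0,\infty)$, and let $(y_n,u_n)$ solve Problem~\ref{prob:pen} with these parameters. Then, along a subsequence, $y_n\wto y^*$ weakly in $X$ and $u_n\to u^*$ strongly in $L^2(H^1_0)$, where $(y^*,u^*)$ solves Problem~\ref{prob:main} with parameter $\ve$.
\end{thm}

\begin{proof}
{\em Step 1:} Put $p_n:=(C_0-y_n)^+$. For every $w\in K$,
\[
F_{\ve_n}(y_n)+\frac1{2\gamma_n}\|p_n\|^2\le F_{\ve_n}(w)\to F_\ve(w).
\]
Hence \eqref{eq:limsup} holds, $\|A_{\ve_n}(y_n)\|\le C$, and $\|p_n\|^2\le C\gamma_n$.

{\em Step 2:} We claim that $y_n>C_0/2$ in $\overline{\Omega_T}$ for large $n$. If this fails for some $n$, let $\tau>0$ be the first time at which $\min_xy_n(\tau,x)=C_0/2$. Lemma~\ref{lem:apriori} applies on $\Omega_\tau$ with $\kappa=\lambda(C_0/2)^\beta$, and its constant is independent of $n$ and $\tau$. Thus $\|p_n(\tau)\|_{H^1}\le C$. Since $p_n(0)=0$ and $|p_{n,t}|\le|y_{n,t}|$, also
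\[
\|p_n(\tau)\|^2\le2\|p_n\|\,\|y_{n,t}\|_{L^2(\Omega_\tau)}\le C\gamma_n^{1/2}.
\]
By interpolation,
\[
C_0^2/4=\|p_n(\tau)\|_\infty^2\le C\|p_n(\tau)\|\,\|p_n(\tau)\|_{H^1}\le C\gamma_n^{1/4},
\]
which is impossible for large $n$. Lemma~\ref{lem:comp}, with the same $\kappa$, now gives the assertion.
\end{proof}

\end{document}
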